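# Minimax Optimal Quantized Aggregation for Federated Learning over Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradients in federated and distributed learning are often summed along a tree of devices, and each partial sum is compressed to fit the next link. This article determines the smallest worst-case mean squared error of such aggregation up to an absolute constant factor. The result covers every tree, every dimension, and all link capacities of at least one bit per coordinate. We first derive an explicit error bound for hop-by-hop stochastic quantization on nested grids. We then prove a matching lower bound for all protocols, including those using vector quantization, bias, and shared randomness. The proof combines an Efron–Stein-type decomposition of the error with an input distribution that fluctuates at many scales. For a chain of $K$ devices with $b$ bits per coordinate, the optimal error of the mean is $\Theta(\min\{K4^{-b},2^{-b}\})$ per coordinate, even with feedback, whereas the cut-set bound gives only $4^{-b}$. As a consequence, we determine, up to a logarithmic factor, the modulus needed for differentially private secure aggregation. This answers a question of Kairouz, Liu, and Steinke.

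**Index Terms**—Distributed mean estimation, federated learning, quantization, multi-hop networks, minimax lower bound, secure aggregation.

## I. Introduction

Each iteration of Federated Learning (FL) requires the average of gradients held by many devices. Since communication is limited, these gradients are quantized, and the resulting mean squared error (MSE) enters the convergence guarantee. In many systems, devices do not reach the server directly. Wireless relays, hierarchical edge servers, and all-reduce operations instead forward partial sums over several hops.

Multi-hop aggregation raises two difficulties. First, a partial sum has a wider range than a single gradient, so a fixed number of bits describes it less precisely. Second, it is compressed again at every hop. To design such a system, one needs to know how much of this accumulated error a better code could remove.

Quantized aggregation is well understood for a single hop. The authors in [2] introduced the worst-case distributed mean estimation problem and established the optimality of stochastic quantization on a star at a constant number of bits per coordinate. In [3], Binomial noise was added to provide Differential Privacy (DP). The study in [1] tied the quantization and noise parameters to the capacities of wireless links, and reduced the design to minimizing an explicit variance. Its privacy analysis, refining [3], uses the Efron–Stein inequality. For multiple hops, the authors in [4] designed a practical compressed all-reduce. Error analyses of stochastic rounding in long sums are surveyed in [5]. These multi-hop results concern particular schemes.

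Lower bounds for networks have mainly been studied for Gaussian sources. The cut-set bounds in [6], [7] do not capture the accumulation of error. The closest work to this article is [8], whose authors proved that distortion accumulates along a tree and obtained bounds that match as the distortion tends to zero. Their rate bound loses a term proportional to the accumulated error, so it becomes uninformative when that error is much larger than the variance of one input. This is the usual situation with many devices and few bits. In streaming, which corresponds to a chain, the authors in [9], [10] determined the memory needed for majority and approximate counting up to constant factors in the number of bits. Such bounds leave the exponent of the error at a given bit width undetermined.

A related gap arises in secure aggregation, where the server observes only a sum in $\mathbb Z_m^d$. The authors in [11] attained central-DP accuracy with
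$$m=\tilde O\big(K+\sqrt{\epsilon^2K^3/d}+\sqrt d/\epsilon\big)$$
and asked whether this modulus is order optimal. The lower bound in [12] gives $m=\Omega(\sqrt{\epsilon^2K^2/d})$, and the mechanism in [13] still uses $m\ge K$. A modulus of order $\sqrt K$ was shown to be necessary in [14] for a restricted class of digit-wise encoders.

To our knowledge, no earlier work determines the minimax error of multi-hop aggregation at general link capacities, even on a chain. As in [1], we let capacity fix the quantization levels, and summarize the system by one explicit variance. We identify this quantity for a tree. We then use the one-at-a-time variances of Efron and Stein to show that no protocol can improve on it by more than a constant factor. The contributions are the following:

- Derive an explicit bound $\Phi$ on the error of an unbiased hop-by-hop quantizer, for any tree and heterogeneous capacities.
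- Prove that every protocol has error $\Omega(\Phi)$. The constant is independent of the tree, the capacities, and the dimension.
- Show that multiple rounds with free feedback gain at most a constant factor on a chain, and at most a factor $O(\log^2K)$ on any tree.
- Determine the optimal modulus for private secure aggregation up to a logarithmic factor, for all $d\le\epsilon^2K^2$.

Section II describes the model and analyzes the quantizer. Section III presents the lower bound. Section IV treats common architectures, and Section V concludes. The main proofs are in the appendices.

## II. System Model and Error Analysis

### A. Aggregation over a Multi-Hop Network

Consider $K$ devices in a tree rooted at a server. Link $k$ joins device $k$ to its parent. Let $\mathcal T_k$ consist of $k$ and its descendants, and let $n_k=|\mathcal T_k|$. We write $f\prec k$ when $f\in\mathcal T_k\setminus\{k\}$.

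Device $k$ holds $x_k\in\mathcal X\subset\mathbb R^d$, and the server wants $S=\sum_kx_k$. Unless stated otherwise, $\mathcal X=[0,1]^d$, which models clipped and rescaled gradients.

In a *one-round protocol*, each device hears from its children and sends a message $M_k$ to its parent. The server then outputs $\hat S$. All parties know a random variable $\omega$, independent of the inputs, which contains all their coins. Encoders and decoders are arbitrary measurable functions. For each $\omega$, the message $M_k$ may take at most $2^{db_k}$ values, where $b_k\ge1$. On a wireless link, $db_k$ is the transmission time multiplied by the Shannon rate, as in [1].

A *feedback protocol* has finitely many such rounds. Devices remember the past, and after each round the server may broadcast anything it knows at no cost. In this case $M_k$ is the list of all messages sent on link $k$, and the same constraint applies to this list.

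The risk of a protocol is
$$\mathcal R=\sup_{x_1,\dots,x_K\in\mathcal X}\frac1d\,\mathbb E\|\hat S-S\|_2^2 .$$
The corresponding per-coordinate MSE of the mean is $\mathcal R/K^2$.

### B. Hop-by-Hop Stochastic Quantization

Let $Q_q$ round each coordinate at random to one of the two neighboring multiples of $1/q$, preserving its mean. Set $q_k=2^{\lfloor b_k\rfloor-1}$, so that
$$q_k+1\le2^{b_k}<4q_k. \tag{1}$$

**Algorithm 1** (Hop-by-hop quantization on nested grids)

1. Device $k$ receives $Y_c$ from each child $c$ and forms $A_k=(x_k+\sum_cn_cY_c)/n_k$.
2. It sends $Y_k=Q_{q_k}(A_k)$, using fresh coins.
3. The server outputs $\hat S=\sum_cn_cY_c$, summing over its own children.

Every $A_k$ lies in $[0,1]^d$. Hence there is no overflow, and each message fits its link by (1).

### C. Error Analysis of Algorithm 1

With the convention $\max\emptyset=0$, define
$$s_k=\frac{n_k}{q_k},\qquad u_k=n_k-\max\{n_f:\ f\prec k,\ q_f\le q_k\},$$
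$$\Phi=\sum_{k=1}^Ks_k\min\{s_k,u_k\}. \tag{2}$$
Here $s_k$ is the quantization step in units of the sum. The number $u_k$ counts the devices of $\mathcal T_k$ outside the largest proper subtree that has already been rounded to a grid at least as coarse. When $u_k$ is small, $A_k$ is close to the grid and rounding costs little.

**Theorem 1** (Error of Hop-by-Hop Quantization). *Algorithm 1 is unbiased and has $\mathcal R\le\Phi$. If all $b_k\ge4$, an unbiased variant has $\mathcal R\le64\Phi$ on the larger domain $\{x:\|x\|_1\le d\}$.*

*Proof:* See Appendix A.

## III. Problem Formulation and Solution

Let $\mathcal R^*$ be the infimum of $\mathcal R$ over all one-round protocols that respect the capacities. The main result determines this quantity.

**Theorem 2** (Minimax Error on an Arbitrary Tree). *There is an absolute constant $c>0$ such that, for every tree, every $d\ge1$, and all $b_1,\dots,b_K\ge1$,*
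$$c\,\Phi\le\mathcal R^*\le\Phi .$$
*If all $b_k\ge4$, then $c\,\Phi\le\mathcal R^*\le64\Phi$ for every domain with $[0,1]^d\subseteq\mathcal X\subseteq\{x:\|x\|_1\le d\}$.*

The second statement covers the $\ell_p$ ball of radius $d^{1/p}$ for every $p\in[1,\infty]$. By rescaling, the minimax MSE of the mean of vectors in the Euclidean unit ball is $\Theta(\Phi/K^2)$.

**Theorem 3** (Limited Benefit of Feedback). *Every feedback protocol has $\mathcal R\ge c\,\Phi/(1+\log_2K)^2$. On a chain with arbitrary $b_k\ge1$, it has $\mathcal R\ge c\,\Phi$.*

Both lower bounds follow by combining Lemma 1 and Proposition 1 below.

### A. Problem Transformation

We first turn the tree into a family of intervals. Let
$$g_k=2^{\lfloor\log_2s_k\rfloor},\qquad \ell_k=\max\{1,g_k\}.$$
Label the devices $1,\dots,K$ in post-order, visiting the children $c$ of each node in nonincreasing order of $\max_{f\in\mathcal T_c}g_f$. Then $\mathcal T_k$ is the integer interval $(k-n_k,k]$.

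Call a set $\mathcal A$ of devices *separated* if
$$|t-f|\ge\ell_t\sqrt{\ell_t/\ell_f}\quad\text{for all distinct }t,f\in\mathcal A\text{ with }\ell_t\ge\ell_f. \tag{3}$$

**Lemma 1** (Reduction to a Separated Set). *Some separated set $\mathcal A$ satisfies $\sum_{t\in\mathcal A}g_t^2\ge\Phi/107$.*

*Proof:* See Appendix B.

### B. Decomposition of the Error

Write $\operatorname{mmse}(V\mid Y)=d^{-1}\mathbb E\|V-\mathbb E[V\mid Y]\|_2^2$. A *window with top $k$* is an interval $(k-h,k]$ with $1\le h\le n_k$. Every device in this window other than $k$ has its parent in the window. Information therefore leaves the window only through link $k$.

**Lemma 2** (Efron–Stein-Type Lower Bound). *Let $W_1,\dots,W_r$ be disjoint windows with tops $k_1,\dots,k_r$, and let $\omega,Z_0,\dots,Z_r$ be independent. Suppose that the inputs in $W_i$ are functions of $(Z_0,Z_i)$, and that all other inputs are functions of $Z_0$. Let $Z_{-i}$ consist of $\omega$ and all $Z_l$ with $l\ne i$. Then every feedback protocol satisfies*
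$$\sum_{i=1}^r\operatorname{mmse}(S\mid M_{k_i},Z_{-i})\le\mathcal R .$$

*Proof:* See Appendix C.

Lemma 2 is a form of the distortion accumulation in [8]. Its proof uses the rectangle property of protocols [15] and the fact that the Efron–Stein inequality is an equality for sums.

### C. Information Carried by One Link

By Lemma 2, a typical link describes short windows accurately and long windows coarsely. The next lemma shows that the costs of these descriptions add up.

**Lemma 3** (Multiscale Entropy Bound). *Let $\theta_0,\dots,\theta_J$ be independent and uniform on $[0,1]^d$, and let $Z$ be independent of them. Given $Z$, let $M$ take at most $2^{db}$ values. For $r_0,\dots,r_J>0$, put $V_j=\sum_{l\le j}r_l\theta_l$, $R_j=\sum_{l\le j}r_l$, and*
$$D_j=\operatorname{mmse}(V_j\mid M,Z,\theta_{j+1},\dots,\theta_J).$$
*Then*
$$\frac12\ln(2\pi eD_0)\ \ge\ \ln\frac{r_J}{2^b}-\sum_{j=0}^{J-1}\ln\frac{R_j}{r_j}-3\sum_{j=1}^J\Big(\frac{D_j}{r_{j-1}^2}\Big)^{1/4}. \tag{4}$$

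*Proof:* See Appendix D.

The main step is to construct a single input distribution that supplies such scales to every link of a separated set. The scales must grow quickly enough to bound the first sum in (4), and slowly enough to bound the second.

**Proposition 1** (Lower Bound for a Separated Set). *Let $c_0=17^{-2}54^{-4}$. For every separated set $\mathcal A$,*
$$\mathcal R\ge\frac{c_0w^2}{64}\sum_{t\in\mathcal A}g_t^2,$$
*where:*

- *(a) $w=1$ for one-round protocols on any tree;*
- *(b) $w=1$ for feedback protocols on a chain;*
- *(c) $w=1/(1+\log_2K)$ for feedback protocols on any tree.*

*Proof:* See Appendix E.

This proves Theorems 2 and 3 with $c=c_0/(64\cdot107)$. The constant is very small and has not been optimized.

## IV. Results for Common Architectures

### A. Dependence on the Topology

Let all links have $b$ bits per coordinate, and write $q_k=q$. On a chain, $n_k=k$ and $u_k=1$, so
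$$\Phi=\sum_{k=1}^K\frac kq\min\Big\{\frac kq,1\Big\}=\Theta\Big(\min\Big\{\frac{K^3}{q^2},\frac{K^2}{q}\Big\}\Big). \tag{5}$$
On a complete binary tree, $u_k\ge n_k/2$, so $\Phi=\Theta(\sum_kn_k^2/q^2)=\Theta(K^2/q^2)$. Moreover, $\Phi$ adds over the subtrees of the server. The table lists the resulting orders of the per-coordinate MSE of the mean. Its middle column is the cut-set bound, which sums $s_k^2/K^2$ over disjoint subtrees.

| Topology | Cut-set bound | Minimax MSE |
|---|---|---|
| Star | $4^{-b}/K$ | $4^{-b}/K$ |
| Complete binary tree | $4^{-b}$ | $4^{-b}$ |
| $K/h$ chains of length $h$ | $(h/K)4^{-b}$ | $(h/K)\min\{h4^{-b},2^{-b}\}$ |
| One chain | $4^{-b}$ | $\min\{K4^{-b},2^{-b}\}$ |

**Remark 1** (Bit Width on a Chain). The number of bits per coordinate needed for MSE $\alpha^2\le1$ on a chain is
$$\log_2(1/\alpha)+\tfrac12\log_2\min\{K,\alpha^{-2}\}\pm O(1).$$
For $K\ge\alpha^{-2}$, computing the mean thus takes twice as many bits as describing it. The same conclusion holds for a streaming gradient accumulator with arbitrary randomized, time-dependent updates, since its successive states are the messages of a chain.

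### B. Secure Aggregation with Differential Privacy

Now let $\|x_k\|_2\le1$, and suppose that the server observes only the sum of messages in $\mathbb Z_m^d$, with $m\ge2$. As in [11], neighboring datasets differ by zeroing one vector. A mechanism is $\frac12\epsilon^2$-concentrated DP if, for every $a>1$, the Rényi divergence of order $a$ between the server's views on neighbors is at most $a\epsilon^2/2$. The central Gaussian mechanism has $\mathbb E\|\hat S-S\|_2^2=d/\epsilon^2$. We assume $d\le\epsilon^2K^2$, since otherwise the estimate $0$ is more accurate. Define
$$m^*=\min\Big\{\sqrt{\epsilon^2K^3/d},\ \epsilon^2K^2/d\Big\}.$$

**Theorem 4** (Optimal Modulus).

*(i) Let $A\ge1$. Any protocol, private or not, with worst-case error $\mathbb E\|\hat S-S\|_2^2\le Ad/\epsilon^2$ has $m=\Omega(m^*/A)$. This also holds for adaptive rounds of aggregation in finite abelian groups whose orders have product at most $m^d$.*

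*(ii) If $m\ge8m^*\sqrt{\ln(e\epsilon^2K^2/d)}$, a one-round $\frac12\epsilon^2$-concentrated DP protocol has error at most $110\,d/\epsilon^2$.*

*Proof:* See Appendix F.

For $d\le\epsilon^2K$, the modulus in [11] is $\tilde O(m^*)$ and is therefore optimal up to logarithmic factors. For $d\gg\epsilon^2K$, its term $K$ can be replaced by the smaller $m^*$.

## V. Conclusion

We determined the minimax error of quantized aggregation on every tree, up to an absolute constant. It is given by the explicit quantity (2) and is attained by scalar stochastic quantization on nested grids. Choosing routes and link capacities to minimize (2) is therefore optimal for the worst-case MSE, up to a constant, among all one-round codes on trees. The lower bound also settles the order of the secure aggregation modulus up to a logarithmic factor. Sharp constants, capacities below one bit per coordinate, and the exact benefit of feedback on general trees remain open.

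## Appendix A: Proof of Theorem 1

Let $\mathcal C=[0,1]^d$. This convex set contains all $x_k$, $A_k$, and $Y_k$, and its $\ell_1$ diameter is $\Delta=d$. Telescoping gives
$$\hat S-S=\sum_kn_k(Y_k-A_k).$$
The summands are martingale differences in transmission order. Thus $\hat S$ is unbiased and their second moments add.

Rounding a number $a$ between adjacent grid points $v,v'$ has variance $(a-v)(v'-a)$. This is at most $1/q^2$, and at most $|a-y|/q$ for every grid point $y$. The first bound shows that link $k$ contributes at most $s_k^2$ to $\mathcal R$. This suffices when the maximum defining $u_k$ is over the empty set, because then $u_k=n_k\ge s_k$.

Otherwise, let $f$ attain that maximum. Every device $i$ strictly between $f$ and $k$ has $n_i>n_f$, and hence $q_i>q_k\ge q_f$. Since these numbers are powers of two, $Y_f$ lies on the grid of every device on the path from $f$ to $k$. Unbiased rounding never crosses a grid point, so on this path
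$$\mathbb E\|Y_i-Y_f\|_1=\mathbb E\|A_i-Y_f\|_1\qquad(i\ne f).$$
If $c$ is the child of $i$ on the path, the triangle inequality gives
$$n_i\|A_i-Y_f\|_1\le n_c\|Y_c-Y_f\|_1+(n_i-n_c)\Delta .$$
By induction, $n_k\mathbb E\|A_k-Y_f\|_1\le u_k\Delta$. Link $k$ therefore contributes at most $s_ku_k\Delta/d$, which proves $\mathcal R\le\Phi$.

For $\mathcal C=\{x:\|x\|_1\le d\}$, we have $\Delta=2d$. Use $q=q_k/8$ and systematic rounding [16]. Given $a\in\mathcal C$, put $c_i=q\sum_{l\le i}|a_l|$, draw one uniform $U\in[0,1)$, and output the coordinates
$$\operatorname{sign}(a_i)\,\big(\lfloor c_i+U\rfloor-\lfloor c_{i-1}+U\rfloor\big)/q .$$
Each coordinate has the same law as under $Q_q$. The output lies in $\mathcal C$ because $qd$ is an integer. The number of possible outputs is at most
$$2^d\binom{qd+d}{d}\le(2e(q+1))^d\le(16q)^d\le2^{db_k}.$$
The preceding analysis used only the law of each rounded coordinate. It gives $\mathcal R\le\sum_k8s_k\min\{8s_k,2u_k\}\le64\Phi$. ∎

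## Appendix B: Proof of Lemma 1

Since $s_k<2g_k$, we have $\Phi\le4\sum_kg_k\min\{g_k,u_k\}$. The set $\mathcal A_0=\{k:g_k<1\}$ is separated because all its members have $\ell_k=1$. For the other devices, define
$$v_k=k-\max\{i<k:g_i\ge g_k\},\qquad\Psi=\sum_{k:\,g_k\ge1}g_k\min\{g_k,v_k\}.$$

*Step 1: From the tree to the line.* Fix a power of two $g\ge1$, and call $f$ *large* if $g_f\ge g$. For a device $k$ with $g_k=g$, consider its maximal large proper descendants. There are three cases.

- There are none. Then $v_k\ge n_k\ge u_k$.
- There is exactly one, say $f$. At each node on the path from $k$ down to $f$, the child leading to $f$ is the only child whose subtree contains a large device, so it is visited first. Hence $v_k=k-f=n_k-n_f$. Moreover,
$$q_f=2^{\lfloor\log_2n_f\rfloor}/g_f\le2^{\lfloor\log_2n_k\rfloor}/g_k=q_k,$$
so $u_k\le n_k-n_f=v_k$.
- There are at least two. Then $k$ is a branching node of the forest that ancestry induces on the large devices.

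The first two cases contribute at most $\Psi$ in total. For the third, a forest has no more branching nodes than leaves, so we may charge $g^2$ to each leaf $f$. Such a leaf has $v_f\ge n_f\ge g_f$ and contributes $g_f^2$ to $\Psi$. Its charges over all powers of two $g\le g_f$ total at most $\frac43g_f^2$. Thus
$$\sum_{k:\,g_k\ge1}g_k\min\{g_k,u_k\}\le\tfrac73\Psi .$$

*Step 2: Greedy selection.* Scan the devices with $g_k\ge1$ in nonincreasing order of $g_k$. Keep a device whenever the kept set $\mathcal A_1$ remains separated. Every scanned $k$ can then be assigned to some $t\in\mathcal A_1$, possibly itself, with
$$g_t\ge g_k,\qquad|t-k|<g_t\sqrt{g_t/g_k}.$$

Fix $t$ and $g$, and consider the devices $k$ assigned to $t$ with $g_k=g$. Their intervals $(k-\min\{g,v_k\},k]$ are disjoint by the definition of $v_k$. They lie in an interval of length $2g_t\sqrt{g_t/g}+g\le3g_t\sqrt{g_t/g}$. These devices therefore contribute at most $3g_t^2\sqrt{g/g_t}$ to $\Psi$. Summing over powers of two $g\le g_t$ gives $\Psi\le11\sum_{t\in\mathcal A_1}g_t^2$.

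Consequently, $\Phi\le4\sum_{\mathcal A_0}g_t^2+103\sum_{\mathcal A_1}g_t^2$, and one of the two sets proves the lemma. ∎

## Appendix C: Proof of Lemma 2

Let devices transmit in order of their labels within each round. Let $\Pi$ list the messages on links $k_1,\dots,k_r$ in time order. Information leaves a window only through its top link, so induction on time gives two facts.

- Messages sent from outside the windows, broadcasts, and $\hat S$ are functions of $(\omega,Z_0)$ and earlier entries of $\Pi$.
- Messages sent from $W_i$ are functions of $(\omega,Z_0,Z_i)$ and earlier entries of $\Pi$.

Fix $(\omega,Z_0)$ and a possible list $\pi$. The event $\{\Pi=\pi\}$ says that, for each $i$, the messages computed for link $k_i$ from $Z_i$ and the prefixes of $\pi$ agree with $\pi$. This is a product event in $(Z_1,\dots,Z_r)$. These variables are therefore conditionally independent given $(\omega,Z_0,\Pi)$.

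Let $S_i$ be the sum of the inputs in $W_i$. The worst-case risk is at least the average risk, so
$$\mathcal R\ge\operatorname{mmse}(S\mid\omega,Z_0,\Pi)=\sum_i\operatorname{mmse}(S_i\mid\omega,Z_0,\Pi)=\sum_i\operatorname{mmse}(S_i\mid Z_{-i},\Pi).$$
The difference $S-S_i$ is a function of $Z_{-i}$. By the second fact, $\Pi$ can be reconstructed in time order from $(Z_{-i},M_{k_i})$. Hence the $i$-th term equals $\operatorname{mmse}(S\mid M_{k_i},Z_{-i})$. ∎

## Appendix D: Proof of Lemma 3

Let $\mathcal G_j=(M,Z,\theta_{j+1},\dots,\theta_J)$, and let $h$ denote differential entropy in nats. The chain rule gives
$$db\ln2\ge\sum_{j=0}^JI(\theta_j;M\mid Z,\theta_{j+1},\dots,\theta_J)=\sum_{j=0}^J\big(d\ln r_j-h(r_j\theta_j\mid\mathcal G_j)\big). \tag{6}$$
The Gaussian maximum-entropy bound gives $h(r_0\theta_0\mid\mathcal G_0)\le\frac d2\ln(2\pi eD_0)$. In particular, $D_0>0$.

For $j\ge1$, let $\hat V_j=\mathbb E[V_j\mid\mathcal G_j]$ and $R=R_{j-1}$. Then
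$$\hat V_j-r_j\theta_j=V_{j-1}+(\hat V_j-V_j),\qquad V_{j-1}\in[0,R]^d .$$
The expected distance of a coordinate of this vector from $[0,R]$, averaged over coordinates, is at most $\sqrt{D_j}$.

Entropy is at most cross-entropy against any density. For $\tau>0$, use the product of the densities
$$y\mapsto\frac{\exp(-\operatorname{dist}(y,[0,R])/\tau)}{R+2\tau}.$$
Since $\hat V_j$ is determined by $\mathcal G_j$, we obtain
$$\frac1d\,h(r_j\theta_j\mid\mathcal G_j)\le\ln(R+2\tau)+\frac{\sqrt{D_j}}\tau\le\ln R+\frac{2\tau}R+\frac{\sqrt{D_j}}\tau .$$
The infimum over $\tau$ is at most $\ln R+3(D_j/R^2)^{1/4}$. Substituting in (6), and using $R_{j-1}\ge r_{j-1}$ in the error terms, gives (4). ∎

## Appendix E: Proof of Proposition 1

*Step 1: Windows and their overlap.* For $t\in\mathcal A$, put $L_j(t)=\ell_t2^{j^2}$. Let $J_t$ be the least $j\ge0$ with $2L_j(t)>n_t$. For $0\le j\le J_t$, define the nested windows
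$$W_j(t)=\big(t-\min\{2L_j(t),n_t\},\ t\big].$$
The last of these is $\mathcal T_t$.

Fix $j$ and a device $i$, and consider all $t\in\mathcal A$ with $J_t\ge j$ and $i\in W_j(t)$. Each satisfies $0\le t-i<2^{j^2+1}\ell_t$. Any two of them with $\ell_t\ge\ell_f$ thus satisfy $|t-f|<2^{j^2+1}\ell_t$, and (3) gives $\ell_t/\ell_f<2^{2j^2+2}$. Hence
$$\text{these devices have at most }2(j^2+1)\text{ distinct values of }\ell_t. \tag{7}$$
Devices with a common value $\ell$ are at least $\ell$ apart, so each value occurs at most $2^{j^2+1}$ times. Therefore $i$ lies in at most
$$N_j=4(j^2+1)2^{j^2}$$
windows of level $j$. Greedy coloring in order of left endpoints partitions any collection of these windows into at most $N_j$ families of disjoint windows.

*Step 2: The input distribution.* A *seed* is an independent uniform vector in $[0,1]^d$, together with a weight and a supporting interval.

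For $t\in\mathcal A$ and $j<J_t$, write $L=L_j(t)$ and let
$$I_j(t)=\big(L\lfloor t/L\rfloor-L,\ L\lfloor t/L\rfloor\big]\subseteq W_j(t).$$
Create one seed for each distinct triple $(\ell_t,j,I_j(t))$, with weight $2^{-j}$ and support $I_j(t)$. Denote it by $\theta_j(t)$. Different devices may share a seed.

We also create *top seeds* of weight $w$, and designate one of them as $\theta_{J_t}(t)$ for each $t$.

- In case (a), there is one top seed, supported on all devices.
- In case (b), there is one for each integer interval $[2^h,2^{h+1})$ contained in $[1,K]$.
- In case (c), there is one for each dyadic interval $((a-1)2^h,a2^h]$ contained in $[1,K]$.

In cases (b) and (c), designate a top seed with the longest support contained in $\mathcal T_t$. That support has more than $n_t/4$ elements. In all cases, the top seeds covering any one device have total weight at most $1$.

Let $\kappa=1/17$, and let $x_i$ be $\kappa$ times the weighted sum of all seeds whose support contains $i$. By (7), their total weight is at most
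$$1+\sum_{j\ge0}2(j^2+1)2^{-j}=17 .$$
Thus $x_i\in[0,1]^d$.

For each $t\in\mathcal A$, we apply Lemma 3 with $J=J_t$, $M=M_t$, and $\theta_j=\theta_j(t)$. The variable $Z$ consists of $\omega$ and all other seeds. Take $r_j$ to be the coefficient of $\theta_j(t)$ in $S_t=\sum_{i\in\mathcal T_t}x_i$, so that
$$r_j=\kappa\ell_t2^{j^2-j}\quad(j<J_t),\qquad r_{J_t}\ge\kappa wn_t/4. \tag{8}$$
The corresponding errors are
$$D_j(t)=\operatorname{mmse}\big(S_t\mid M_t,\ \omega,\ \text{all seeds except }\theta_0(t),\dots,\theta_j(t)\big).$$

*Step 3: The errors are small on average.* We claim that
$$\sum_{t:\,J_t\ge j}D_j(t)\le2N_j\mathcal R. \tag{9}$$
Treat the devices with $J_t>j$ and those with $J_t=j$ separately. By Step 1, it suffices in each group to prove $\sum_iD_j(t_i)\le\mathcal R$ whenever the windows $W_j(t_i)$ are disjoint.

Suppose first that $J_{t_i}>j$, or that we are in case (b) or (c). The seeds $Z_i=(\theta_0(t_i),\dots,\theta_j(t_i))$ are then supported inside $W_j(t_i)$, so these collections are disjoint. Let $Z_0$ contain the remaining seeds. Since $S-S_{t_i}$ does not depend on $Z_i$, Lemma 2 gives exactly $\sum_iD_j(t_i)\le\mathcal R$.

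It remains to treat $J_{t_i}=j$ in case (a), where the top seed is shared. The windows are now disjoint subtrees, and
$$D_j(t_i)\le\operatorname{mmse}(S_{t_i}\mid M_{t_i},\omega).$$
In a one-round protocol, $M_{t_i}$ is a function of $\omega$ and the inputs in $\mathcal T_{t_i}$. The right-hand side therefore depends only on the law of those inputs. Run the protocol on a second input distribution, in which each subtree $\mathcal T_{t_i}$ receives an independent copy $Z_i$ of its original inputs and all other inputs are zero. Lemma 2 for this distribution gives
$$\sum_i\operatorname{mmse}(S_{t_i}\mid M_{t_i},\omega)\le\mathcal R .$$
This proves (9).

Define $\bar D(t)=\sum_{j=0}^{J_t}2^{-j^2-j}D_j(t)$. By (9),
$$\sum_{t\in\mathcal A}\bar D(t)\le8\mathcal R\sum_{j\ge0}(j^2+1)2^{-j}=64\mathcal R. \tag{10}$$

*Step 4: No link has all its errors small.* We show that $\bar D(t)\ge c_0w^2g_t^2$. Since $\ell_t\ge g_t$ and $w\le1$, we may assume $\bar D(t)<c_0\ell_t^2$. Recall that $c_0=\kappa^254^{-4}$. For $1\le j\le J_t$, (8) gives
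$$\frac{D_j(t)}{r_{j-1}^2}\le54^{-4}\,2^{j^2+j-2(j-1)(j-2)}=54^{-4}\,2^{-j^2+7j-4}.$$
As $\sum_{j\ge1}2^{(-j^2+7j-4)/4}<18$, the last term subtracted in (4) is at most $1$.

Next, $R_0=r_0$, and for $1\le j<J_t$,
$$\ln\frac{R_j}{r_j}\le\frac{R_{j-1}}{r_j}\le\frac{jr_{j-1}}{r_j}=j4^{1-j}.$$
These terms sum to less than $2$. Finally, (1) and (8) give $r_{J_t}2^{-b_t}\ge\kappa wg_t/16$. Lemma 3 now yields
$$\bar D(t)\ge D_0(t)\ge\frac{\kappa^2w^2g_t^2}{512\pi e^7}\ge c_0w^2g_t^2 .$$
Summing over $t$ and applying (10) completes the proof. ∎

## Appendix F: Proof of Theorem 4

*(i)* A chain simulates secure aggregation by forwarding partial group sums. Adaptive rounds give a feedback protocol with $b_k=\log_2m$. Restrict the inputs to $d^{-1/2}[0,1]^d$, which lies in the unit ball. Theorem 3 and (5) give
$$Ad/\epsilon^2=\Omega\big(\min\{K^3/m^2,\ K^2/m\}\big).$$
Solving for $m$ proves the claim.

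*(ii)* We combine the random rotation of [2] with the negative binomial noise shares used in [17]. As in [18], the randomness of rounding is included in the privacy analysis. Set
$$\gamma=\frac K{m^*\sqrt d}=\max\Big\{\frac1{\epsilon\sqrt K},\frac{\sqrt d}{\epsilon^2K}\Big\},\qquad p=\frac1{1+\epsilon\gamma}.$$
Note that $\epsilon\gamma\le1$.

Let $U$ be a public Haar-distributed orthogonal matrix, and put $y_k=Ux_k$. Device $k$ computes the integer vector $Q_1(y_k/\gamma)$. To each coordinate it adds the difference of two independent variables with generating function $((1-p)/(1-pz))^{1/K}$. It sends the result modulo $m$. The total noise in each coordinate has mass function $\mu(z)\propto p^{|z|}$ and variance $2(1+\epsilon\gamma)/(\epsilon\gamma)^2$.

*Privacy.* Fix $U$. As a function of a scalar $y$, the probability that the total noise plus $Q_1(y/\gamma)$ equals $z$ interpolates linearly between values of $\mu$. Adjacent values have ratio at most $1+\epsilon\gamma$, so the logarithm of this probability is $\epsilon$-Lipschitz in $y$. Zeroing $y_k$ therefore changes the log-probabilities in coordinate $i$ by at most $\epsilon|y_{k,i}|$.

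If the log-likelihood ratio of two distributions is bounded by $\eta$ in absolute value, their Rényi divergence of order $a$ is at most $a\eta^2/2$ [19]. Summing over the independent coordinates gives $a\epsilon^2\|y_k\|_2^2/2\le a\epsilon^2/2$. Adding the other rounded vectors and reducing modulo $m$ is post-processing.

*Accuracy.* Put $T=US$, and write $\gamma$ times the unreduced integer sum as $T+E$. The rounding bounds in Appendix A and $\|y_k\|_1\le\sqrt d$ give
$$\mathbb E\|E\|_2^2\le\min\{Kd\gamma^2,K\gamma\sqrt d\}+4d/\epsilon^2\le5d/\epsilon^2 .$$

The server takes residues of least absolute value, multiplies them by $\gamma$ to obtain $\hat T$, and outputs $\hat S=U^\top\hat T$. If $|T_i+E_i|<m\gamma/2$, then $\hat T_i=T_i+E_i$. Otherwise $|\hat T_i|\le|T_i+E_i|$, and either $|T_i|\le|E_i|$ or $|T_i|\ge m\gamma/4$. In every case,
$$|\hat T_i-T_i|\le3|E_i|+2|T_i|\mathbf 1\{|T_i|\ge m\gamma/4\}.$$

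The vector $T$ is uniform on a sphere of radius at most $K$. Hence $\mathbb ET_i^4\le3K^4/d^2$ and $\Pr(|T_i|\ge\lambda K/\sqrt d)\le2e^{-\lambda^2/2}$. Taking $\lambda=m/(4m^*)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[T_i^2\mathbf 1\{|T_i|\ge m\gamma/4\}\big]\le\sqrt6\,\frac{K^2}d\,e^{-\lambda^2/4}\le\frac{\sqrt6}{\epsilon^2}.$$
Therefore $\mathbb E\|\hat S-S\|_2^2\le(90+8\sqrt6)\,d/\epsilon^2\le110\,d/\epsilon^2$. ∎
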